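# Dominance and strong independence on infinite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On finite spaces, a behavioural condition of dominance characterises the lower envelopes of products, and the strong product is the smallest model with given marginals that satisfies it. We determine when this remains true on arbitrary spaces, where products are understood as iterated, finitely additive previsions on all gambles. If the first space is infinite, each of the two statements holds for all models with a given second marginal exactly when the credal set of that marginal has the Radon–Nikodým property. Dominance always keeps the lower and upper previsions of a given gamble within those of the strong product exactly when the gamble has no infinite Littlestone tree with a positive margin. This is so for the event $\{\omega<x\}$ on the natural numbers, but not on the rationals. Imposed in both directions, dominance characterises the lower envelopes of commuting products exactly when one space is finite or both are countable.

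**Keywords.** Coherent lower previsions, strong product, independent envelopes, dominance, Radon–Nikodým property, Littlestone trees.

## 1 Introduction

In Walley's theory of coherent lower previsions [18], uncertainty is described by the prices at which a subject is willing to buy gambles. An equivalent description is a closed convex set of finitely additive probabilities. Strong independence is defined in terms of the second description, as the requirement that this set be generated by products. Its meaning in terms of the first has been debated at length [4].

One answer comes from the theory of incomplete preferences. After earlier work by Nau [15], Galaabaatar and Karni [6] obtained a representation by probability–utility pairs from a *dominance* axiom. For a lower prevision on $\mathcal X_1\times\mathcal X_2$, it reads

$$\underline P(g-f)\ \ge\ \inf_{\omega\in\mathcal X_1}\underline P(g-f^\omega)\qquad\text{for all gambles } f,g, \tag{D}$$

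where $f^\omega(\omega',x):=f(\omega,x)$. In words, a subject who prefers $g$ to every section of $f$ also prefers $g$ to $f$. This is condition (6) in Miranda and Zaffalon's study of conformity and independence [11]. On finite spaces it holds exactly for the lower envelopes of products [11, Proposition 8], so the strong product is the smallest model with given marginals that satisfies it.

The most general version of the latter result that we know, due to Zaffalon and Miranda [19], allows an arbitrary $\mathcal X_1$ but needs $\mathcal X_2$ to be finite. Riella [16] treats compact metric spaces of prizes, which play the role of $\mathcal X_2$, when there is a single prior. It is also known that independent products need not exist when both spaces are infinite [12].

Here we ask which property of the marginals, or of the gamble being evaluated, is the one that finiteness provides. With products taken in the order that matches (D), we obtain the following answers.

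- Let $\mathcal X_1$ be infinite and fix the second marginal. Each of the two finite characterisations holds, for all first marginals, if and only if the credal set of the second has the Radon–Nikodým property (Proposition 5).
- Fix the first marginal. Then (D) characterises the envelopes of products, for every second space, if and only if all the elements of its credal set are discrete (Proposition 6). If this marginal is given by a nonprincipal ultrafilter on $\mathbb N$, the strong product is always the smallest model if and only if the ultrafilter is selective (Proposition 7).
- Fix a gamble. Then (D) forces its lower and upper previsions to lie between those of the strong product, whatever the marginals, if and only if its sections admit no infinite tree of a kind studied in learning theory (Proposition 8).
- Condition (D) and its mirror image together characterise the envelopes of commuting products if and only if one space is finite or both are countable (Proposition 9).

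Section 2 fixes the notation and introduces trees. Section 3 provides two tools, one for finding products in a credal set and one for building models that satisfy (D) without them. We apply them to marginals in Section 4, to single gambles in Section 5, and to dominance in both directions in Section 6. Section 7 lists some open questions.

## 2 Preliminaries

### 2.1 Coherent lower previsions and their products

A *gamble* on a nonempty set $\Omega$ is a bounded real function. The gambles form a Banach space $\mathcal L(\Omega)$ under the supremum norm, and we identify events with their indicators. A *linear prevision* is a positive normalised linear functional on $\mathcal L(\Omega)$. The set $\mathbb P(\Omega)$ of linear previsions carries the weak* topology, and $e_\omega$ is the point mass at $\omega$. We sometimes write $\mu_i\,\varphi(i)$ for $\mu(\varphi)$, to display the variable of integration.

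A *coherent lower prevision* $\underline P$ is the lower envelope of a nonempty set of linear previsions. Its conjugate is $\overline P(f):=-\underline P(-f)$, and its *credal set* is the compact convex set $\mathcal M(\underline P):=\{P\in\mathbb P(\Omega):P\ge\underline P\}$. For a gamble $g$, let

$$F(g):=\{P\in\mathcal M(\underline P):P(g)=\underline P(g)\}.$$

This is a nonempty closed face, so it contains an extreme point of $\mathcal M(\underline P)$. We put $F(O):=\bigcup_{g\in O}F(g)$. Two facts will be used repeatedly.

**(F1)** If $V$ is weak*-open, then $\{g:F(g)\subseteq V\}$ is open. Indeed, if $g_n\to g$ and $Q_n\in F(g_n)\setminus V$, every cluster point of $(Q_n)$ lies in $F(g)\setminus V$.

**(F2)** A subset of $\mathcal M(\underline P)$ that meets $F(g)$ for a dense set of gambles $g$ has lower envelope $\underline P$. Indeed, $P(f)\le\underline P(f)+2\|f-g\|$ for $P\in F(g)$.

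Every linear prevision decomposes as $p=p^a+p^d$, where $p^a:=\sum_\omega p(\{\omega\})e_\omega$ and $p^d$ is a positive functional that vanishes on finite sets. We put $\lambda(p):=p^d(1)$ and call $p$ *discrete* when $\lambda(p)=0$.

Now let $\Omega=\mathcal X_1\times\mathcal X_2$, with elements $(\omega,x)$. The marginals of $\underline P$ are denoted by $\underline P_1,\underline P_2$. For $p\in\mathbb P(\mathcal X_1)$ and $q\in\mathbb P(\mathcal X_2)$, put

$$f_q(\omega):=q(f(\omega,\cdot)),\qquad (p\times q)(f):=p(f_q),\qquad (q\times p)(f):=q_x\,p_\omega\, f(\omega,x).$$

If $p$ or $q$ is discrete, then $p\times q=q\times p$, because the series involved converge uniformly. In general the two differ.

**Definition 1.** A *product* is a linear prevision of the form $p\times q$. It is *commuting* if $p\times q=q\times p$. An *independent envelope* is the lower envelope of a nonempty set of products. The *strong product* of two marginals is

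$$\underline P_1\boxtimes\underline P_2:=\inf\{p\times q:\ p\in\mathcal M(\underline P_1),\ q\in\mathcal M(\underline P_2)\}.$$

This is the usual strong product when one of the spaces is finite. Unlike [11, Definition 10], we do not require the factors in an independent envelope to be extreme points, because (D) holds for the envelope of any set of products.

### 2.2 Trees

Let $T$ be the set of finite binary words. We write $\langle\rangle$ for the empty word, $|t|$ for the length of $t$, and $t\preceq u$ when $t$ is a prefix of the finite or infinite word $u$. Places in a word are numbered from $0$.

**Definition 2.** Let $\mathcal B\subseteq\mathbb P(\mathcal X_2)$, and let $\mathcal H\subseteq\mathcal L(\mathcal X_2)$ be bounded. An *$\mathcal H$-tree in $\mathcal B$* consists of a margin $\delta>0$ and of $k_t\in\mathcal H$, $r_t\in\mathbb R$, $q_t\in\mathcal B$ for $t\in T$, such that

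$$q_u(k_t)\ge r_t+\delta\ \text{ if } t1\preceq u,\qquad q_u(k_t)\le r_t-\delta\ \text{ if } t0\preceq u. \tag{1}$$

A credal set is *tree-free* if it contains no $\mathcal H$-tree for $\mathcal H$ the unit ball. A gamble $h$ on $\mathcal X_1\times\mathcal X_2$ is *tree-free* if $\mathbb P(\mathcal X_2)$ contains no $\mathcal H$-tree for $\mathcal H=\{h(\omega,\cdot):\omega\in\mathcal X_1\}$.

Given a tree and $z\in\{0,1\}^{\mathbb N}$, we let $q_z$ be a cluster point of the sequence $(q_u)_{u\preceq z}$. Then (1) also holds for $u=z$.

The next proposition restates standard facts about fragmentability [13] in the form we need.

**Proposition 1.** *Let $\mathcal H\subseteq\mathcal L(\mathcal X_2)$ be bounded.*

*(a) A compact set $\mathcal B\subseteq\mathbb P(\mathcal X_2)$ contains an $\mathcal H$-tree if and only if, for some countable $\mathcal H_0\subseteq\mathcal H$, it is nonseparable under $d(q,q'):=\sup_{k\in\mathcal H_0}|q(k)-q'(k)|$.*

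*(b) If $\mathbb P(\mathcal X_2)$ contains an $\mathcal H$-tree, then it contains one in which every $q_u$, $u\in T$, is a point mass.*

*Proof.* (a) Given a tree, take $\mathcal H_0:=\{k_t:t\in T\}$. The previsions $q_z$ are then at mutual distance at least $2\delta$.

Conversely, nonseparability gives some $\delta>0$ and an uncountable $Y\subseteq\mathcal B$ with mutual distances greater than $2\delta$. The topology of pointwise convergence on $\mathcal H_0$ has a countable base. After deleting countably many points from $Y$, every open set of this topology that meets $Y$ therefore contains uncountably many points of $Y$.

Start with $V_{\langle\rangle}:=\mathbb P(\mathcal X_2)$. Given $V_t$, choose two points of $Y\cap V_t$ and some $k_t\in\mathcal H_0$ on which they differ by more than $2\delta$. Let $r_t$ be the midpoint of the two values. The open sets

$$V_{t1}:=\{q\in V_t:q(k_t)>r_t+\delta\},\qquad V_{t0}:=\{q\in V_t:q(k_t)<r_t-\delta\}$$

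both meet $Y$. Any choice of $q_u\in V_u\cap\mathcal B$ gives a tree.

(b) By (a), $\mathbb P(\mathcal X_2)$ is nonseparable under some such $d$. Let $K$ be the weak*-closure of the point masses. Every $q\in\mathbb P(\mathcal X_2)$ is the barycentre of a Borel probability on $K$.

Suppose that $K$ has a countable $d$-dense subset. Closed $d$-balls are weak*-closed, so for each $\varepsilon>0$ we can partition $K$ into countably many Borel sets, each within $\varepsilon$ of a point of that subset. Every $q$ is then within $\varepsilon$ of a countable convex combination of these points. This makes $\mathbb P(\mathcal X_2)$ separable, a contradiction.

Hence we can carry out the construction in (a) with $Y\subseteq K$. Each $V_u$ is weak*-open and meets $K$, so it contains a point mass. □

A weak*-compact convex subset of a dual Banach space has the *Radon–Nikodým property* if and only if its restriction to every separable subspace of the predual is norm-separable; see [2, Chapters 4 and 5] and [13]. By (a), the tree-free credal sets are therefore those with the Radon–Nikodým property. By (b), an event is tree-free exactly when it has no *infinite Littlestone tree* in the sense of [3].

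**Example 1.** Credal sets that are norm-separable or weakly compact have the Radon–Nikodým property [2]. This covers the lower envelopes of finitely many linear previsions. It also covers the credal sets whose elements are all bounded by a fixed multiple of one linear prevision, as in the pari-mutuel and constant odds-ratio models.

In contrast, consider a linear-vacuous mixture $(1-\varepsilon)q+\varepsilon\inf$, with $0<\varepsilon\le1$, on an infinite space $\mathcal X_2$. We may assume that $T\subseteq\mathcal X_2$. Let $k_t$ be the indicator of the words that extend $t1$, and put $q_u:=(1-\varepsilon)q+\varepsilon e_u$ and $r_t:=(1-\varepsilon)q(k_t)+\varepsilon/2$. This is a tree with margin $\varepsilon/2$. ◊

**Example 2.** Let $\mathcal X_1=\mathcal X_2$ be linearly ordered. The event $\{\omega<x\}$ is tree-free if and only if the order contains no copy of $\mathbb Q$.

Indeed, by Proposition 1(b) a tree amounts to points with $x_u>\omega_t$ for $t1\preceq u$ and $x_u\le\omega_t$ for $t0\preceq u$. In the first case $\omega_t<x_{u0}\le\omega_u$, and in the second $\omega_u<x_{u1}\le\omega_t$. Thus the $\omega_t$ are ordered like the dyadic rationals in $(0,1)$. Conversely, points ordered in this way give a tree, with $x_u:=\omega_u$. ◊

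## 3 Dominance and products

We begin with the part of the finite theory [6, 19] that carries over to any spaces.

**Proposition 2.** *(a) Every product satisfies* (D), *and* (D) *is preserved by lower envelopes.*

*(b) Let $\underline P$ be coherent and satisfy* (D), *and let $P$ be an extreme point of $\mathcal M(\underline P)$. Then $P(\varphi k)=P_1(\varphi)P_2(k)$ for all $\varphi\in\mathcal L(\mathcal X_1)$ and $k\in\mathcal L(\mathcal X_2)$. If $P_1$ or $P_2$ is discrete, then $P$ is a commuting product.*

*Proof.* (a) We have $(p\times q)(f)\le\sup_\omega f_q(\omega)=\sup_\omega(p\times q)(f^\omega)$, which gives (D). If $\underline P$ is the lower envelope of models $\underline P^j$ satisfying (D), then $\underline P^j(g-f)\ge\inf_\omega\underline P(g-f^\omega)$ for every $j$.

(b) Fix $C\subseteq\mathcal X_1$. Let $W$ be the convex hull of the pairs $(Q,Q_2)$ and $(Q,0)$ with $Q\in\mathcal M(\underline P)$; it is weak*-compact. If $(P,P(I_C\,\cdot))\notin W$, separation gives gambles $g$ and $k\in\mathcal L(\mathcal X_2)$ with

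$$P(g-I_Ck)<\min\{\underline P(g-k),\underline P(g)\}.$$

This contradicts (D) for $f=I_Ck$.

Hence $P=\theta Q+(1-\theta)Q'$ and $P(I_C\,\cdot)=\theta Q_2$ for some $Q,Q'\in\mathcal M(\underline P)$ and $\theta\in[0,1]$. Necessarily $\theta=P_1(C)$, and extremality gives $Q=P$ if $\theta>0$. This proves the factorisation for $\varphi=I_C$. It extends to all $\varphi$ by linearity and uniform approximation.

If $P_1$ is discrete, then $P(f)=\sum_\omega P(I_{\{\omega\}}f^\omega)=(P_1\times P_2)(f)$. If $P_2$ is discrete, we obtain $P=P_2\times P_1$ in the same way. In both cases the product commutes. □

Factorisation on rectangles does not determine a linear prevision on all gambles. The next result goes further in the absence of trees. Its category argument is modelled on those for the differentiability of convex functions [14].

**Proposition 3.** *Let $\underline P$ be coherent and satisfy* (D). *Let $\mathcal G\subseteq\mathcal L(\mathcal X_1\times\mathcal X_2)$ be bounded, and put $\mathcal H:=\{h(\omega,\cdot):h\in\mathcal G,\ \omega\in\mathcal X_1\}$. If $\mathcal M(\underline P_2)$ contains no $\mathcal H$-tree, then for a comeagre set of gambles $g$,*

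$$P(h)=(P_1\times P_2)(h)\qquad\text{for all } P\in F(g),\ h\in\mathcal G.$$

*Proof.* Fix $\delta>0$. Call $g$ *bad* if $|P(h)-(P_1\times P_2)(h)|>3\delta$ for some $P\in F(g)$ and $h\in\mathcal G$. It suffices to show that the bad gambles are nowhere dense, and then to take $\delta=1/n$ for every $n$.

Assume that they are dense in a nonempty open set $O_{\langle\rangle}$. Given a nonempty open $O_t\subseteq O_{\langle\rangle}$, choose a bad $g\in O_t$ with witnesses $P$ and $h$. For a suitable sign $\sigma$, the gamble $f:=\sigma(h-h_{P_2})$ satisfies

$$P(f)>3\delta,\qquad P(f^\omega)=0\quad\text{for all }\omega.$$

Take $\rho>0$ so small that $g\pm\rho f^\omega\in O_t$ for all $\omega$. We have $\underline P(g-\rho f)\le P(g-\rho f)<\underline P(g)-3\rho\delta$. By (D), there is some $\omega$ with

$$\underline P(g-\rho f^\omega)<\underline P(g)-3\rho\delta .$$

Every $Q\in\mathcal M(\underline P)$ satisfies $Q(g)\ge\underline P(g)$. Consequently $Q(f^\omega)>3\delta$ for all $Q\in F(g-\rho f^\omega)$. Likewise, since $\underline P(g+\rho f^\omega)\le P(g+\rho f^\omega)=\underline P(g)$, we have $Q(f^\omega)\le0<\delta$ for all $Q\in F(g+\rho f^\omega)$.

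Put $k_t:=h(\omega,\cdot)$ and $r_t:=P_2(k_t)+2\sigma\delta$, and note that $Q(f^\omega)=\sigma(Q_2(k_t)-P_2(k_t))$. By (F1), there are nonempty open sets $O_{t0},O_{t1}\subseteq O_t$ such that

$$Q_2(k_t)>r_t+\delta\ \text{ for } Q\in F(O_{t1}),\qquad Q_2(k_t)<r_t-\delta\ \text{ for } Q\in F(O_{t0}).$$

Continue recursively, and let $q_u$ be the second marginal of any element of $F(O_u)$. This gives an $\mathcal H$-tree in $\mathcal M(\underline P_2)$, a contradiction. □

For the converse results we need models that satisfy (D) for a reason other than being envelopes of products. We obtain them from the Ellis–Numakura lemma [5]: *a nonempty compact Hausdorff semigroup in which $m\mapsto m*m'$ is continuous for every $m'$ contains an idempotent.* The idea of using an idempotent on a set of words is borrowed from Ramsey theory [8].

**Proposition 4.** *Let $S$ be the set of finite words over a nonempty alphabet $I$, let $S^+:=S\setminus\{\langle\rangle\}$, and let $\mu\in\mathbb P(I)$. For $s\in S^+$, let $\alpha_s\in\mathbb P(\mathcal X_1)$ and $\beta_s\in\mathbb P(\mathcal X_2)$ be arbitrary. There is a coherent lower prevision $\underline R$ that satisfies* (D) *and*

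$$\underline R(f)\ \ge\ \inf_{w\in S}\ \mu_i\ \alpha_{wi}\Big(\inf_{s\succeq wi}f_{\beta_s}\Big)\qquad\text{for all } f, \tag{2}$$

*where the inner infimum is pointwise. In particular, its marginals satisfy*

$$\underline R_1(\varphi)\ge\inf_{w\in S}\mu_i\,\alpha_{wi}(\varphi),\qquad \underline R_2(k)\ge\inf_{s\in S^+}\beta_s(k). \tag{3}$$

*Proof.* On $\mathbb P(S^+)$ define $(m*m')(\varphi):=m_a\,m'_b\,\varphi(ab)$. This operation is associative, and it is continuous in $m$. Let $Z$ be the compact set of those $m$ for which $m(\varphi)\ge\inf_{w\in S}\mu_i\,\varphi(wi)$ for all $\varphi\in\mathcal L(S^+)$. It contains $\mu$, regarded as a prevision on the words of length one. For $m'\in Z$ and $s\in S$,

$$m'_b\,\varphi(sb)\ \ge\ \inf_w\mu_i\,\varphi(swi)\ \ge\ \inf_w\mu_i\,\varphi(wi). \tag{4}$$

Thus $Z$ is closed under $*$, and it contains some $m$ with $m*m=m$.

For $s\in S$, define

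$$\gamma_s(k):=m_b\,\beta_{sb}(k),\qquad R^s(f):=m_a\,(\alpha_{sa}\times\gamma_{sa})(f),\qquad \underline R:=\inf_{s\in S}R^s .$$

Idempotence gives $m_a\,\gamma_{sa}(k)=\gamma_s(k)$, so the second marginal of $R^s$ is $\gamma_s$. It also gives $m_a\,R^{sa}(g)=R^s(g)$.

Let $c:=\inf_\omega\underline R(g-f^\omega)$. For all $s,a,\omega$,

$$c\le R^{sa}(g-f^\omega)=R^{sa}(g)-f_{\gamma_{sa}}(\omega).$$

Integrating first in $\omega$ with respect to $\alpha_{sa}$, and then in $a$ with respect to $m$, we get $c\le R^s(g-f)$. This proves (D).

Finally, $f_{\gamma_s}\ge\inf_{s'\succeq s}f_{\beta_{s'}}$ for $s\in S^+$. Hence (2) follows from (4), applied to $\varphi(s):=\alpha_s(\inf_{s'\succeq s}f_{\beta_{s'}})$. □

Applying (2) and (3) to the negatives of the gambles gives the corresponding upper bounds.

**Example 3.** Take $I=\mathbb N$, any $\mu$ that vanishes on finite sets, $\mathcal X_1=\mathcal X_2=S^+$ and $\alpha_s=\beta_s=e_s$. By (2), the event $E:=\{\omega\preceq x\}$ has $\underline R(E)=1$.

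For fixed $w$, the sets $\{x:wi\preceq x\}$ are disjoint. Their probabilities under any $q$ therefore tend to $0$ as $i\to\infty$. By (3), $(p\times q)(E)=0$ for all $p\in\mathcal M(\underline R_1)$ and all $q$. Such a $p$ vanishes on finite sets, and each $x$ has finitely many prefixes, so $(q\times p)(E)=0$ too. Thus $\mathcal M(\underline R)$ contains no product in either order. ◊

## 4 Marginal models

We first determine the second marginals for which the finite theory remains valid.

**Proposition 5.** *Let $\mathcal X_1$ be infinite, and let $\underline P_2$ be a coherent lower prevision on $\mathcal L(\mathcal X_2)$. The following are equivalent:*

*(a) Every coherent lower prevision that has second marginal $\underline P_2$ and satisfies* (D) *is an independent envelope.*

*(b) For every coherent $\underline P_1$, the strong product $\underline P_1\boxtimes\underline P_2$ is the smallest coherent lower prevision with these marginals that satisfies* (D).

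*(c) $\mathcal M(\underline P_2)$ is tree-free, that is, it has the Radon–Nikodým property.*

*Proof.* (c)⇒(a). Apply Proposition 3 with $\mathcal G$ the unit ball, and then (F2).

(a)⇒(b). The strong product has the given marginals, and it satisfies (D) by Proposition 2. Every independent envelope with these marginals dominates it.

(b)⇒(c). Suppose that $\mathcal B:=\mathcal M(\underline P_2)$ contains a tree with $\|k_t\|\le1$, and hence $|r_t|\le1$. We may assume that $T\times T\subseteq\mathcal X_1$. Define

$$h((t,t'),\cdot):=k_t-k_{t'},$$

and let $h$ vanish elsewhere. We shall select sections of $h$ in the manner of the weakly null trees used for the Szlenk index [1].

Let $I$ be the directed set of pairs $(N,n)$, where $N\subseteq\mathcal B$ is finite and $n\ge1$. Let $\mu$ be the limit along an ultrafilter that contains all the tails of $I$. We define $u_s\in T$ and $\omega_s\in T\times T$ recursively, starting from $u_{\langle\rangle}:=\langle\rangle$.

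Given $w\in S$ and $i=(N,n)$, consider the vectors $(r_t,(q(k_t))_{q\in N})$ for $t=u_w1^j$, $j\ge0$. They form a bounded sequence in a finite-dimensional space. Hence there are $j<j'$ such that the vectors of $t:=u_w1^j$ and $t':=u_w1^{j'}$ differ by at most $\min\{\delta,1/n\}$ in each coordinate. Put

$$\omega_{wi}:=(t,t'),\qquad u_{wi}:=t'0.$$

Let $\underline R$ be given by Proposition 4 for $\alpha_s:=e_{\omega_s}$ and $\beta_s:=q_{u_s}$. If $s\succeq wi$, then $u_s$ extends both $t1$ and $t'0$, so

$$h_{\beta_s}(\omega_{wi})\ge(r_t+\delta)-(r_{t'}-\delta)\ge\delta .$$

By (2), $\underline R(h)\ge\delta$.

On the other hand, fix $q\in\mathcal B$. We have $|h_q(\omega_{wi})|\le1/n$ whenever $q\in N$, so $\mu_i\,h_q(\omega_{wi})=0$ for every $w$. By (3), $(p\times q)(h)=0$ for all $p\in\mathcal M(\underline R_1)$.

Since $\underline R_2\ge\underline P_2$ by (3), the model $\underline P:=\min\{\underline R,\ \underline R_1\boxtimes\underline P_2\}$ has marginals $\underline R_1$ and $\underline P_2$. It satisfies (D), and

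$$\underline P(-h)\le-\delta<0=(\underline R_1\boxtimes\underline P_2)(-h).$$

So (b) fails. □

By Example 1, the characterisation holds on all spaces when $\underline P_2$ is a pari-mutuel model. When both spaces are infinite, it fails for every contamination of a linear prevision by the vacuous model, however small.

Condition (5) of [11] says that $\underline P\le\underline P_1\boxtimes\underline P_2$, and the model built in the proof satisfies it. Thus, for infinite $\mathcal X_1$, (c) is also necessary and sufficient for conditions (5) and (6) of [11] to determine the strong product uniquely for every $\underline P_1$.

For the first marginal, the requirement is much stronger.

**Proposition 6.** *For a coherent lower prevision $\underline P_1$ on $\mathcal L(\mathcal X_1)$, the following are equivalent:*

*(a) For every $\mathcal X_2$, every coherent lower prevision that has first marginal $\underline P_1$ and satisfies* (D) *is an independent envelope.*

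*(b) Every element of $\mathcal M(\underline P_1)$ is discrete.*

*Proof.* (b)⇒(a). This follows from Proposition 2(b).

(a)⇒(b). Suppose that $p\in\mathcal M(\underline P_1)$ has $\lambda:=\lambda(p)>0$, and put $\pi:=p^d/\lambda$. Let $\mathcal X_2$ be the set of finite subsets of $\mathcal X_1$. Let $I$ consist of the pairs $i=(\omega,\Phi)$, where $\omega\in\mathcal X_1$ and $\Phi$ is a finite set of permutations of $\mathcal X_1$. Put $\mu:=\pi\times\nu$, where $\nu$ is an ultrafilter limit with $\nu(\{\Phi:\tau\in\Phi\})=1$ for every permutation $\tau$.

Starting from $x_{\langle\rangle}=N_{\langle\rangle}=\emptyset$, define finite sets by

$$x_{wi}:=x_w\cup(\{\omega\}\setminus N_w),\qquad N_{wi}:=N_w\cup\{\tau(\omega):\tau\in\Phi\}.$$

Thus $N_w$ lists the points that may no longer be added. Let $\underline R$ be given by Proposition 4 for $\alpha_{wi}:=\lambda e_\omega+p^a$ and $\beta_s:=e_{x_s}$. By (3), $\underline R_1=p$ and $\underline R(\{x\ne\emptyset\})=1$.

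We claim that $\mathcal M(\underline R)$ contains no product. For a permutation $\tau$, let

$$E_\tau:=\{(\omega,x):\ \omega\in x,\ \tau(\omega)\notin x\setminus\{\omega\}\}.$$

Fix $\tau$, a finite $C\subseteq\mathcal X_1$ and a word $w$. With $\mu$-probability one, $\tau\in\Phi$ and $\omega\notin C\cup N_w\cup\tau^{-1}(x_w)$. For such a letter $i$, we have $(\omega,x_s)\in E_\tau$ for all $s\succeq wi$. By (2),

$$\underline R\big(E_\tau\setminus(C\times\mathcal X_2)\big)\ge\lambda .$$

Suppose that $p\times q\in\mathcal M(\underline R)$, and put $\varphi_\tau:=(I_{E_\tau})_q$. Then $\lambda\pi(\varphi_\tau)+p^a(\mathcal X_1\setminus C)\ge\lambda$ for all finite $C$. Hence $\pi(\varphi_\tau)=1$ for every $\tau$.

Taking $\tau$ to be the identity shows that $G:=\{\omega:q(\{x:\omega\in x\})>1/2\}$ has $\pi(G)=1$. In particular $G$ is infinite, so some permutation $\tau$ maps $G$ onto itself and fixes none of its points. For $\omega\in G$ we then have

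$$\varphi_\tau(\omega)\le q(\{x:\tau(\omega)\notin x\})<1/2.$$

This contradicts $\pi(\varphi_\tau)=1$ and proves the claim.

Now $\underline P:=\min\{\underline R,\ \underline P_1\boxtimes e_\emptyset\}$ has first marginal $\underline P_1$ and satisfies (D). Its credal set is the convex hull of $\mathcal M(\underline R)$ and $\mathcal M(\underline P_1\boxtimes e_\emptyset)$. If a product in it gave positive probability to $\{x\ne\emptyset\}$, conditioning on this event would give a product in $\mathcal M(\underline R)$. So all its products give probability one to $\{x=\emptyset\}$, whereas $\underline P(\{x=\emptyset\})=0$. Hence (a) fails. □

For a fixed first marginal, the two parts of the finite theory need not be equivalent. Recall that a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ is *selective* if every partition of $\mathbb N$ into sets outside $\mathcal U$ has a selector in $\mathcal U$. Here a *selector* is a set that meets each piece at most once.

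We use the following theorem of Grigorieff [7, Section 1]. *Let $\mathcal U$ be selective, and let $A$ be a nonempty prefix-closed set of finite words over $\mathbb N$ such that $\{n:wn\in A\}\in\mathcal U$ for all $w\in A$. Then $A$ has an infinite branch whose set of letters belongs to $\mathcal U$.*

**Proposition 7.** *Let $\mathcal X_1=\mathbb N$, and let $p$ be the limit along a nonprincipal ultrafilter $\mathcal U$. The following are equivalent:*

*(a) For every $\mathcal X_2$ and every coherent $\underline P_2$, the strong product $p\boxtimes\underline P_2$ is the smallest coherent lower prevision with these marginals that satisfies* (D).

*(b) $\mathcal U$ is selective.*

*Proof.* (a)⇒(b). Take a partition witnessing that $\mathcal U$ is not selective, and let $\mathcal X_2$ be the set of its finite selectors. Let $I=\mathbb N$ and $\mu=p$. Starting from $x_{\langle\rangle}=\emptyset$, put $x_{wi}:=x_w\cup\{i\}$ if this is a selector, and $x_{wi}:=x_w$ otherwise. Proposition 4, with $\alpha_{wi}:=e_i$ and $\beta_s:=e_{x_s}$, gives a model $\underline R$ with first marginal $p$.

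Only finitely many pieces meet $x_w$, and each is $p$-null. Hence $\underline R(\{\omega\in x\})=1$ by (2). For any $q$, however, $\{\omega:q(\{x:\omega\in x\})>1/2\}$ is a selector, so it is $p$-null. Thus $(p\times q)(\{\omega\in x\})\le1/2$, and (a) fails on the complementary event.

(b)⇒(a). Let $\underline P$ have marginals $p,\underline P_2$ and satisfy (D), and suppose that it does not dominate the strong product. After adding a constant to the gamble, we have $\underline P(h)<0<(p\boxtimes\underline P_2)(h)$ for some $h$. By (F1), $h$ has an open neighbourhood $O_{\langle\rangle}$ such that $P(h)<0$ for all $P\in F(O_{\langle\rangle})$.

Let $O\subseteq O_{\langle\rangle}$ be nonempty and open. Let $C$ be the set of those $\omega$ for which some nonempty open $O'\subseteq O$ has $Q(h^\omega)<0$ for all $Q\in F(O')$. We claim that $C\in\mathcal U$.

Otherwise, take $g\in O$, $P\in F(g)$ and $f:=-hI_{\mathbb N\setminus C}$. Then $P(f)=-P(h)>0$. Choose $\rho>0$ with $g-\rho f^\omega\in O$ for all $\omega$. As in Proposition 3, (D) gives some $\omega$ such that $Q(f^\omega)>0$ for all $Q\in F(g-\rho f^\omega)$. This forces $\omega\notin C$ and $f^\omega=-h^\omega$. But then (F1) shows that $\omega\in C$, a contradiction.

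Iterating the claim gives a set $A$ as in Grigorieff's theorem, and nonempty open sets $O_{w\omega}\subseteq O_w$ for $w\omega\in A$, with $Q(h^\omega)<0$ for all $Q\in F(O_{w\omega})$. Take a branch whose set of letters $L$ belongs to $\mathcal U$. For each finite subset of $L$, some $q\in\mathcal M(\underline P_2)$ has $h_q<0$ on that subset. By compactness, some $q\in\mathcal M(\underline P_2)$ has $h_q\le0$ on $L$. Then $(p\times q)(h)\le0$, contrary to the choice of $h$. □

Selective ultrafilters exist under the continuum hypothesis, and it is consistent that there are none [9]. So the existence of a nonprincipal ultrafilter on $\mathbb N$ with property (a) is independent of ZFC.

## 5 Single gambles

We now leave the marginals free and fix the gamble. We shall show that every gamble that is not tree-free contains, after mixing, an approximate copy of the event in Example 3.

For $n\le\infty$, call $\psi:\{0,1\}^{<n}\to T$ a *strong embedding* if $|\psi(t)|$ depends only on $|t|$, and $\psi(t)j\preceq\psi(tj)$ whenever $j\in\{0,1\}$ and $tj$ is in the domain. We need this case of Milliken's theorem [10]: *for every finite colouring of the strong embeddings $\psi$ of $\{0,1\}^{<3}$, there is a strong embedding $\Psi$ of $T$ such that all the compositions $\Psi\circ\psi$ have the same colour.*

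**Proposition 8.** *For a gamble $h$ on $\mathcal X_1\times\mathcal X_2$, the following are equivalent:*

*(a) Every coherent lower prevision $\underline P$ that satisfies* (D) *dominates $\underline P_1\boxtimes\underline P_2$ on both $h$ and $-h$.*

*(b) $h$ is tree-free.*

*If they fail, there is a coherent $\underline R$ satisfying* (D) *for which $[\underline R(h),\overline R(h)]$ is disjoint from the corresponding interval of $\underline R_1\boxtimes\underline R_2$.*

*Proof.* Assume (b). By Proposition 3 with $\mathcal G=\{h\}$, together with (F2), $\underline P$ is the lower envelope of linear previsions $P$ with $P(h)=(P_1\times P_2)(h)$. This gives (a).

Now suppose that there is a tree with $k_t=h(\omega_t,\cdot)$. We prove the last statement, which contradicts (a). Put $v(t,u):=q_u(k_t)$ and $\varepsilon:=\delta/8$.

*Step 1: making the tree homogeneous.* Colour each strong embedding $\psi$ of $\{0,1\}^{<3}$ by the matrix with entries $\lfloor v(\psi(t),\psi(u))/\varepsilon\rfloor$. There are finitely many colours. Reindex the tree by the embedding $\Psi$ from Milliken's theorem, which preserves (1). Every $\psi$ now has the same colour as the inclusion map, so

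$$|v(\psi(t),\psi(u))-v(t,u)|\le\varepsilon\qquad\text{for all }\psi\text{ and all } t,u\in\{0,1\}^{<3}.$$

Define

$$A_0:=v(\langle\rangle,0),\quad A_1:=v(\langle\rangle,1),\quad B_0:=v(0,10),\quad B_1:=v(1,00).$$

For $t\in T$ and $z\in\{0,1\}^{\mathbb N}$, we then have:

(i) If $tj\preceq z$, then $|v(t,z)-A_j|\le\varepsilon$.

(ii) If $t\not\preceq z$ and $z(|t|)=0$, then $|v(t,z)-B_l|\le\varepsilon$, where $l$ is the letter of $t$ at the first place at which $t$ and $z$ differ.

To see this, let $u\preceq z$ be finite with $|u|>|t|$. In case (i), there is a strong embedding with $\psi(\langle\rangle)=t$ and $\psi(j)=u$. In case (ii), put $l':=1-l$. There is a strong embedding that sends $\langle\rangle$ to the longest common prefix of $t$ and $z$, sends $l$ to $t$, sends $l'$ to the prefix of $z$ of length $|t|$, and sends $l'0$ to $u$. So the estimates hold for $v(t,u)$, and they pass to the cluster point $q_z$.

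By (1), $A_1-A_0\ge2\delta$. Put $c:=(B_0+B_1)/2$, fix $j\in\{0,1\}$ with $|A_j-c|\ge\delta$, and put $\theta:=(A_j-c)/2$. Then $|\theta|\ge4\varepsilon$.

*Step 2: coding the prefix relation.* Let $I=\mathbb N$. Choose an injection $s\mapsto n_s$ of $S$ into the positive integers that increases when a word is extended. Let $y_s\in\{0,1\}^{\mathbb N}$ be the indicator of $\{n_w:w\preceq s\}$. Note that $y_s(0)=0$.

Obtain $z_s^0$ from $y_s$ by replacing each letter $y$ with the block $(y,\ j\cdot y,\ 0)$. Obtain $z_s^1$ by replacing it with $(1-y,\ 0,\ j\cdot y)$. For $\kappa\in\{0,1\}$, let $t_s^\kappa$ be the prefix of $z_s^\kappa$ of length $3n_s+1+\kappa$. We estimate $v(t_s^\kappa,z_{s'}^{\kappa'})$ in three cases.

- Suppose that $\kappa\ne\kappa'$. The two words begin with $\kappa$ and $\kappa'$ respectively, and $z_{s'}^{\kappa'}$ has a zero at place $|t_s^\kappa|$. By (ii), the value is within $\varepsilon$ of $B_\kappa$.
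- Suppose that $\kappa=\kappa'$ and $s\preceq s'$. Then $y_s$ and $y_{s'}$ agree at all places up to and including $n_s$, where both equal $1$. Hence $t_s^\kappa j\preceq z_{s'}^\kappa$. By (i), the value is within $\varepsilon$ of $A_j$.
- Suppose that $\kappa=\kappa'$ and $s\not\preceq s'$. Then $y_{s'}(n_s)=0$, so $z_{s'}^\kappa$ has a zero at place $|t_s^\kappa|$. The sequences $y_s$ and $y_{s'}$ first differ at some $n\le n_s$, so the two words first differ at place $3n$. At that place $t_s^0$ and $t_s^1$ have opposite letters. By (ii), the values for $\kappa=0,1$ are within $\varepsilon$ of $B_0$ and $B_1$ in some order.

Let $\alpha_s$ be the average of the point masses at $\omega_{t_s^0}$ and $\omega_{t_s^1}$. Let $\beta_s$ be the average of $q_{z_s^0}$ and $q_{z_s^1}$. Averaging the estimates gives

$$\big|(\alpha_s\times\beta_{s'})(h)-c-\theta\, I_{\{s\preceq s'\}}\big|\le\varepsilon . \tag{5}$$

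Moreover, $h_{\beta_{s'}}(\omega_{t_s^\kappa})$ is within $\varepsilon$ of $(A_j+B_\kappa)/2$ for all $s'\succeq s$.

*Step 3: the model.* Let $\mu$ vanish on finite sets, and let $\underline R$ be given by Proposition 4. The last estimate of Step 2 and (2), applied to $h$ and to $-h$, give

$$c+\theta-\varepsilon\le\underline R(h)\le\overline R(h)\le c+\theta+\varepsilon .$$

Fix $w\in S$. A word $s'$ extends $wi$ for at most one $i$. By (5), for every finite $J\subseteq\mathbb N$ the inequality

$$\sum_{i\in J}\max\big\{|\alpha_{wi}(h_q)-c|-\varepsilon,\ 0\big\}\le|\theta|$$

holds whenever $q$ is one of the $\beta_{s'}$. Its left-hand side is convex in $q$, and it is weak*-continuous because the $\alpha_{wi}$ have finite support. By (3), $\mathcal M(\underline R_2)$ lies in the closed convex hull of the $\beta_{s'}$, so the inequality holds for all $q\in\mathcal M(\underline R_2)$.

For such $q$, it follows that $\limsup_i|\alpha_{wi}(h_q)-c|\le\varepsilon$ for every $w$. By (3) again, $|(p\times q)(h)-c|\le\varepsilon$ for all $p\in\mathcal M(\underline R_1)$. Since $|\theta|\ge4\varepsilon$, the two intervals are disjoint. □

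**Example 4.** Let the two variables take values in the same linearly ordered set, and consider the event that the first is smaller than the second. By Example 2, dominance always yields probability bounds at least as tight as those of the strong product if and only if the order contains no copy of $\mathbb Q$. It does so on $\mathbb N$, on $\mathbb Z$ and on every ordinal, but not on $\mathbb Q$ or $\mathbb R$. ◊

## 6 Dominance in both directions

Let $f^x(\omega,x'):=f(\omega,x)$. The mirror image of (D) is

$$\underline P(g-f)\ \ge\ \inf_{x\in\mathcal X_2}\underline P(g-f^x)\qquad\text{for all gambles } f,g. \tag{D$'$}$$

By Proposition 2 and its mirror image, (D) and (D′) are equivalent when one of the spaces is finite. On countable spaces, imposing both removes the need for any restriction on the marginals.

**Proposition 9.** *For nonempty sets $\mathcal X_1,\mathcal X_2$, the following are equivalent:*

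*(a) The coherent lower previsions on $\mathcal L(\mathcal X_1\times\mathcal X_2)$ that satisfy both* (D) *and* (D′) *are exactly the lower envelopes of commuting products.*

*(b) One of the two sets is finite, or both are countable.*

*Proof.* Lower envelopes of commuting products always satisfy both conditions, by Proposition 2(a) and its mirror image.

(b)⇒(a). If one set is finite, use Proposition 2(b). Otherwise let $\mathcal X_1=\mathcal X_2=\mathbb N$, let $\underline P$ satisfy both conditions, and put $h:=I_{\{\omega<x\}}$.

Apply Example 2 to the usual order and to its reverse. It shows that $h$ is tree-free, and that it remains so when the roles of the variables are exchanged. By Proposition 3 and its mirror image, there is a comeagre set of gambles $g$ such that

$$(P_1\times P_2)(h)=P(h)=(P_2\times P_1)(h)\qquad\text{for all } P\in F(g).$$

Expand both products using $P_1=P_1^a+P_1^d$ and $P_2=P_2^a+P_2^d$. The terms that involve $P_1^a$ or $P_2^a$ do not depend on the order of integration. The remaining term equals $\lambda(P_1)\lambda(P_2)$ in the first product and $0$ in the second. Hence $P_1$ or $P_2$ is discrete.

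Each $F(g)$ contains an extreme point of $\mathcal M(\underline P)$. For $g$ in the comeagre set, this point is a commuting product by Proposition 2(b). Now apply (F2).

(a)⇒(b). Suppose that (b) fails. By symmetry, we may assume that $\mathbb N\subseteq\mathcal X_1$ and that $\mathcal X_2$ includes a set $Y$ of cardinality $\aleph_1$. Let $p$ be concentrated on $\mathbb N$ and vanish on finite sets. Define the coherent lower previsions

$$\underline P_2(k):=\sup_{C\text{ countable}}\ \inf_{x\in Y\setminus C}k(x),\qquad \underline P(f):=\underline P_2\big(x\mapsto p(f(\cdot,x))\big).$$

Then $\underline P$ is the lower envelope of the previsions $q\times p$ with $q\in\mathcal M(\underline P_2)$, so it satisfies (D′).

To verify (D), let $c<\inf_\omega\underline P(g-f^\omega)$. For each $n\in\mathbb N$, we have $p(g(\cdot,x))-f(n,x)>c$ for all but countably many $x\in Y$. Outside the union of these exceptional sets, the inequality holds for all $n$ at once. Integrating in $n$ gives $p((g-f)(\cdot,x))\ge c$ there, and so $\underline P(g-f)\ge c$.

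A product in $\mathcal M(\underline P)$ must be of the form $p\times q$, with $q$ concentrated on $Y$ and vanishing on singletons. By Ulam's theorem [17], no such probability on all the subsets of a set of cardinality $\aleph_1$ is countably additive. Hence there are subsets $Y_n\downarrow\emptyset$ of $Y$ with $\inf_nq(Y_n)>0$. For $E:=\{(n,x):x\in Y_n\}$ we obtain

$$(p\times q)(E)>0=(q\times p)(E).$$

So $\mathcal M(\underline P)$ contains no commuting product, and (a) fails. □

In particular, on countable spaces every coherent lower prevision that satisfies (D) and (D′) dominates the strong product of its marginals.

## 7 Conclusions

The finiteness of $\mathcal X_2$ in the behavioural characterisation of the strong product can be replaced by the absence of infinite trees. For a second marginal this is the Radon–Nikodým property, and when $\mathcal X_1$ is infinite no weaker assumption works for all first marginals. The same obstruction decides the question for a single gamble. On countable spaces it disappears once dominance is imposed in both directions.

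Some questions remain open. Propositions 6 and 7 do not give a full description of the first marginals for which the strong product is always the smallest model satisfying (D). The case of ultrafilters shows that such a description must involve some form of selectivity.

Our negative results concern previsions on all gambles and rely on the axiom of choice. We have not studied the corresponding questions for measurable gambles and countably additive products. Finally, it would be useful to know which dominance conditions characterise the envelopes of commuting products of three or more countable variables.
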